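# Optimizing Total Variation Models with Many Monotone Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone one-parameter family of binary total variation problems can be solved by thresholding the solution of one convex problem. For $k$ parameters with $N$ values each, this result leaves $N^{k-1}$ convex problems to be solved. We show that $O(k^{10}\log^2N\log(1/\varepsilon))$ of them suffice to reach the global minimum within $\varepsilon$ times a given bound on the range of the optimal values. The exact minimum takes at most $(\lceil\log_2N\rceil+1)^{k-1}$.

We assume that the data term is nondecreasing in each parameter, that the energy of a fixed segmentation is submodular in the parameters, and that the superlevel sets of the smoothness weight are lattices. The bounds count exactly solved convex problems on the image, not running time. We also treat:

(i) the Chan-Vese model with a fixed contrast and several unknown offsets,

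(ii) total variation models with a convex loss and $k$ free gray levels out of $N$, and

(iii) lower bounds for deterministic methods with general co-area regularizers, which show that submodularity cannot be dropped.

## 1. Introduction

Segmentation models such as that of Chan and Vese [11] have two kinds of unknowns: a region and some real parameters. For fixed parameters, the best region is found by convex optimization. The joint problem is not convex, and alternating between the unknowns may end in a local minimum.

Strandmark, Kahl and Overgaard [22, Theorem 2.2], extending a result of Chambolle [9], showed that one parameter comes for free. If the data term increases with it, a single convex problem gives the best region for all of its values. The other parameters must still be searched. On a grid with $N^k$ points, this means one convex problem for each of $N^{k-1}$ grid lines.

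Our main result removes this search for a class of energies

$$E(\theta,s)=\lambda(s)\Big(J(\theta)+\int_\Omega\theta(x)f(x,s)\,dx\Big)+g(s). \tag{1}$$

Here $\theta$ is binary, $J$ is the total variation or another regularizer with a co-area formula, and $s\in\mathbf R^k$. Under the hypotheses (H1)–(H3) of Section 2, the number of convex problems is polynomial in $k$, $\log N$ and $\log(1/\varepsilon)$. For $k=1$ the hypotheses reduce to monotonicity of $f$.

The unrestricted Chan-Vese model lies outside this class. We prove that no such bound holds for it when $J$ is an arbitrary co-area regularizer and the method is deterministic.

**Related work.** The one-parameter theory is developed in [9, 10, 15, 17, 22]. With two monotone parameters there may already be exponentially many optimal regions [2]. Methods for joint optimization include branch and bound [20, 22], relaxations that need not be tight [6, 7], and thresholding schemes that give partial minimizers [8].

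We reduce (1) to minimizing a submodular function of $s$, where one convex problem supplies one subgradient of the Lovász extension. Subgradient methods for this task have bounds polynomial in $1/\varepsilon$ [4, 5]. Cutting plane methods [14, 19] use about $kN$ subgradients, up to logarithms. We know of no published subgradient bound that is polynomial in $k$, $\log N$ and $\log(1/\varepsilon)$.

Several of our tools are classical:

- monotone minimizers and the structure of sublattices [23, 24];
- bisection in monotone arrays [1];
- greedy minorants [13, 21] and shrinking lattices of candidates [18];
- multiplicative weights [3] and entropies of pairwise marginals [25].

Lemma 3.1 is related to the approximation of submodular functions by cuts in [12]. The new steps are Lemma 2.2 for a variable weight, the truncation in Lemma 3.2, and the use of Lemma 3.3 to retain every minimizer while the range of the energy is halved.

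## 2. Multi-Parametric Binary Problems

Let $\Omega$ be a finite measure space, such as an image domain or a set of pixels. We identify sets with their indicator functions and write $v^{(t)}=\{v>t\}$. As in [22], the regularizer $J$, with values in $[0,\infty]$, is subject to three conditions:

1. $J$ is convex.
2. $J(tv)=tJ(v)$ for $t>0$, and $J(0)=0$.
3. $J(v)=\int_{-\infty}^\infty J(v^{(t)})\,dt$.

We call $J$ *admissible* if, in addition, $J(S)+\int_Sh$ attains its minimum for every integrable $h$. This is automatic for finite $\Omega$, and it holds for the total variation on a bounded Lipschitz domain. The conditions give $J(\Omega)=0$ and

$$J(S\cup T)+J(S\cap T)=J(1_S+1_T)\le J(S)+J(T). \tag{2}$$

We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. A *lattice* is a subset of $\mathbf R^k$ closed under both, and a *chain* is a totally ordered subset. A function $V$ on a lattice is *submodular* if $V(s\wedge s')+V(s\vee s')\le V(s)+V(s')$.

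The parameter $s$ ranges over a finite lattice $X_0$, for instance a grid, in which each coordinate takes at most $N\ge2$ values. Put $L=\lceil\log_2N\rceil+1$. Let $J$ be admissible, $f(\cdot,s)$ integrable and $\lambda(s)>0$. Our hypotheses are:

- **(H1)** $f(x,s)\le f(x,s')$ whenever $s\le s'$.
- **(H2)** $E(\theta,\cdot)$ is submodular for each binary $\theta$ with $J(\theta)<\infty$.
- **(H3)** Both $\lambda(s\wedge s')$ and $\lambda(s\vee s')$ are at least $\min\{\lambda(s),\lambda(s')\}$.

For example, (H2) holds if $E(\theta,\cdot)$ is a sum of functions of one parameter each, and (H3) holds if $\lambda$ is constant. No convexity in $s$ is required.

The binary problems and the convex problem are

$$\underset{\theta\text{ binary}}{\text{minimize}}\quad P_s(\theta)=J(\theta)+\int_\Omega\theta(x)f(x,s)\,dx, \tag{$P_s$}$$

$$\underset{w}{\text{minimize}}\quad J(w)+\int_\Omega F(x,w(x))\,dx. \tag{$Q$}$$

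Here $F(x,\cdot)$ is a proper, lower semicontinuous, coercive convex function that we are free to choose. Define

$$V(s)=\min_\theta E(\theta,s),\qquad V^*=\min_{X_0}V.$$

The first lemma is the known threshold theorem [9, 22], in the form that we need.

**Lemma 2.1.** *Assume (H1), and let $c^1<\dots<c^m$ be a chain in $X_0$. Put $F(x,t)=\int_0^tf(x,c^{\lceil r\rceil})\,dr$ for $0\le t\le m$, and $F=\infty$ otherwise. Then $(Q)$ has a solution. For every solution $w$, the set $w^{(t)}$ solves $(P_{c^l})$ for almost every $t\in(l-1,l)$.*

*Proof.* Let $s\le s'$, and let $S$ and $T$ solve $(P_s)$ and $(P_{s'})$. By (H1) and (2),

$$P_{s'}(S\cap T)-P_{s'}(T)\le P_s(S\cap T)-P_s(T)\le P_s(S)-P_s(S\cup T)\le0.$$

Successive intersections therefore give nested solutions $S_1\supset\dots\supset S_m$ along the chain. For $0\le w\le m$, the objective of $(Q)$ equals $\int_0^mP_{c^{\lceil t\rceil}}(w^{(t)})\,dt$. The function $\sum_l1_{S_l}$ minimizes the integrand for almost every $t$. Hence it solves $(Q)$, and every other solution must do the same. □

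Thus **one problem $(Q)$ evaluates $V$ on a whole chain**, and supplies the corresponding regions.

**Lemma 2.2.** *Under (H1)–(H3), $V$ is submodular.*

*Proof.* Take $s,s'$ with $\lambda(s')\le\lambda(s)$, and let $S,T$ solve $(P_s),(P_{s'})$. Write $P=P_{s'}$ and

$$d^+=P(S)-P(S\cap T),\qquad d^-=P(S)-P(S\cup T).$$

By (2) and the optimality of $T$,

$$d^+\ge P(S\cup T)-P(T)\ge0,\qquad d^-\ge P(S\cap T)-P(T)\ge0,$$

and $d^++d^-\ge P(S)-P(T)$.

By (H1), replacing $S$ by $S\cap T$ lowers $P_{s\vee s'}$ by at least $d^+$. Likewise, replacing $S$ by $S\cup T$ lowers $P_{s\wedge s'}$ by at least $d^-$. Using (H3) and then (H2), we obtain

$$\begin{aligned}V(s\vee s')+V(s\wedge s')&\le E(S,s\vee s')+E(S,s\wedge s')-\lambda(s')(d^++d^-)\\&\le E(S,s)+E(S,s')-\lambda(s')\big(P(S)-P(T)\big)\\&=V(s)+V(s').\qquad\square\end{aligned}$$

**Theorem 2.3.** *Assume (H1)–(H3). There are deterministic methods with the following properties.*

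*(a) At most $L^{k-1}$ problems $(Q)$ give an exact minimizer for*

$$m(t)=\min\{E(\theta,s):\theta\text{ binary},\ s\in X_0,\ s_k=t\}$$

*for all values $t$ of $s_k$ at once, and hence a global minimizer of $E$. The optimal regions for all $t$ can be taken as thresholds of the solution of a single problem $(Q)$.*

*(b) Given $\Delta\ge\max V-V^*$ and $0<\varepsilon\le1/2$, a pair with $E(\theta,s)\le V^*+\varepsilon\Delta$ is found with*

$$O\big(k^{10}\log^2N\,\log(1/\varepsilon)\big)$$

*problems $(Q)$. The implied constant is absolute.*

*Proof.* Part (b) is proved in Section 3. For (a), consider lattices $X^1,\dots,X^r\subset X_0$ such that every point of $X^i$ is $\le$ every point of $X^{i+1}$. Suppose that only the first $d$ coordinates vary within each of them. We claim that $L^{d-1}$ chains suffice to minimize $V$ on every nonempty slice $\{s\in X^i:s_d=t\}$, with minimizers that form a chain.

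For $d=1$, the union of the $X^i$ is itself a chain. For $d>1$, let $t_i$ be a median of the values of $s_d$ in $X^i$. By induction, $L^{d-2}$ chains give minimizers $z^i$ on all of these median slices.

If $s\in X^i$ and $s_d<t_i$, then $s\vee z^i$ is in the median slice. Lemma 2.2 gives

$$V(s\wedge z^i)\le V(s)+V(z^i)-V(s\vee z^i)\le V(s),$$

and $s\wedge z^i$ is in the same slice as $s$. The case $s_d>t_i$ is symmetric. We may therefore replace $X^i$ by

$$\{s\in X^i:s\le z^i,\ s_d<t_i\}\quad\text{and}\quad\{s\in X^i:s\ge z^i,\ s_d>t_i\}$$

without changing the remaining slice minima. The new lattices are again ordered, and each has at most half as many slices. After $L$ rounds no slice remains, and the points found form a chain.

Now take $r=1$ and $d=k$, and apply Lemma 2.1. □

**Remark 2.4.** For $k=1$, (H2) and (H3) always hold, and (a) is the thresholding statement of [22] on a finite set of parameter values.

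**Remark 2.5.** Suppose that (H1)–(H3) hold on $[0,1]^k$ and that $V$ is $C$-Lipschitz in the maximum norm. Take the uniform grid with $N=\lceil1/\varepsilon\rceil+1$, and $\Delta=C$. Then (b) reaches the minimum over the whole cube within $2C\varepsilon$, using $O(k^{10}\log^3(1/\varepsilon))$ convex problems.

**Remark 2.6.** For constant $\lambda$, the energy is jointly submodular in $(1-\theta,s)$. Lemma 2.2 is then due to Topkis [24], and for finite $\Omega$ there is a convex formulation in a larger space [5]. That formulation is not of the form $(Q)$, whereas Theorem 2.3 can use any solver for $(Q)$. For variable $\lambda$, joint submodularity can fail.

## 3. Searching the Parameter Lattice

Let $X\subset X_0$ be a lattice containing all minimizers of $V$, and put $e=V-V^*$. Suppose that $e\le1$ on $X$. We will use $O(k^{10}\log^2N)$ chains to construct a lattice $X'\subset X$ that contains all minimizers and on which $e\le1/2$. Rescaling and repeating this $\lceil\log_2(1/\varepsilon)\rceil$ times proves Theorem 2.3(b).

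We replace the values of each coordinate by their ranks, so that $X\subset\{1,\dots,N\}^k$.

### 3.1. Covering by Pairs

A pair $(a',b')$ *dominates* $(a,b)$ if $a'\ge a$ and $b'\le b$. A set $G\subset X$ *covers* a point $s\in\mathbf R^k$ if for all $p,q$, including $p=q$, there is $z\in G$ such that $(z_p,z_q)$ dominates $(s_p,s_q)$.

**Lemma 3.1.** *The points covered by a nonempty $G\subset X$ form the lattice generated by $G$. On this lattice, $e\le k^2\max_Ge$.*

*Proof.* Every point of $G$ is covered. Suppose that $s$ and $s'$ are covered, and fix $p,q$. The witness for the point with the larger $p$th coordinate also serves for $s\vee s'$. The witness for the point with the smaller $q$th coordinate serves for $s\wedge s'$. Hence the generated lattice is covered.

Conversely, let $s$ be covered, with witnesses $z^{pq}$. The point $\bigwedge_qz^{pq}$ is at most $s$ and agrees with $s$ in coordinate $p$. Thus

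$$s=\bigvee_p\bigwedge_qz^{pq}.$$

Since $e$ is nonnegative and submodular, both $e(z\wedge z')$ and $e(z\vee z')$ are at most $e(z)+e(z')$. It follows that $e(s)\le\sum_{p,q}e(z^{pq})$. □

It is therefore enough to cover the minimizers by points with $e\le1/(2k^2)$.

### 3.2. Obtaining Bounded Minorants

Let $X_{pq}=\{(s_p,s_q):s\in X\}$. Let $\Pi$ be the polytope of families $\pi=(\pi_{pq})_{p,q=1}^k$ of probability vectors on the sets $X_{pq}$ with consistent marginals. This means that there are distributions $\pi_1,\dots,\pi_k$ such that $\pi_{pq}$ has marginals $\pi_p$ and $\pi_q$. Each $s\in X$ gives a family of point masses $[s]\in\Pi$.

The $\tau$-quantile of a distribution is the least value at which its distribution function reaches $\tau$. For $0<\tau<1$, let $c^\pi(\tau)$ be the vector of $\tau$-quantiles of $\pi_1,\dots,\pi_k$.

**Lemma 3.2.** *For $\pi\in\Pi$, the points $c^\pi(\tau)$ form a chain in $X$. One problem $(Q)$ gives the values of $V$ at these points, and an affine function*

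$$\ell(\pi')=B+\sum_{p,q}\langle\psi_{pq},\pi'_{pq}\rangle,\qquad V^*\le B\le V^*+1,\quad-1\le\psi_{pq}\le0,$$

*such that*

$$\ell([s])\le V(s)\quad(s\in X),\qquad\ell(\pi)\ge v(\pi):=\int_0^1V(c^\pi(\tau))\,d\tau.$$

*Proof.* Under $\pi_{pq}$, the first coordinate is at least $c^\pi_p(\tau)$ with probability greater than $1-\tau$. The second is at most $c^\pi_q(\tau)$ with probability at least $\tau$. Some pair in $X_{pq}$ has both properties. Hence $X$ covers $c^\pi(\tau)$, and $c^\pi(\tau)\in X$ by Lemma 3.1. These points increase with $\tau$.

Extend them to a maximal chain $c^0<\dots<c^m$ in $X$, and evaluate $V$ on it. For each $l$, choose a coordinate $p_l$ in which $c^l$ exceeds $c^{l-1}$. Define

$$h(s)=V(c^0)+\sum_{l=1}^m\big(V(c^l)-V(c^{l-1})\big)\,\mathbf 1\{s_{p_l}\ge c^l_{p_l}\}.$$

Then $h=V$ on the chain.

Let $s\in X$. By maximality, $(s\wedge c^l)\vee c^{l-1}$ equals $c^l$ when the $l$th indicator is 1, and $c^{l-1}$ when it is 0. In the first case, submodularity gives

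$$V(s\wedge c^l)-V(s\wedge c^{l-1})\ge V(c^l)-V(c^{l-1}).$$

In the second case, $s\wedge c^l=s\wedge c^{l-1}$. Summing over $l$ gives $h(s)\le V(s)$.

Since $h$ is a sum of functions of single coordinates, $\bar h(\pi')=\int_0^1h(c^{\pi'}(\tau))\,d\tau$ is affine on $\Pi$. It satisfies $\bar h([s])=h(s)$ and $\bar h(\pi)=v(\pi)$. Its maximum $B$ lies in $[V^*,V^*+1]$.

The polytope $\Pi$ is defined by linear equations and nonnegativity. Linear programming duality therefore gives reduced costs $\varphi_{pq}\le0$ with

$$\bar h(\pi')=B+\sum_{p,q}\langle\varphi_{pq},\pi'_{pq}\rangle\qquad(\pi'\in\Pi).$$

Put $\psi_{pq}=\max\{\varphi_{pq},-1\}$. Then $\ell\ge\bar h$, so $\ell(\pi)\ge v(\pi)$. If none of the entries $\varphi_{pq}(s_p,s_q)$ was changed, then $\ell([s])=h(s)\le V(s)$. Otherwise, $\ell([s])\le B-1\le V^*\le V(s)$. □

### 3.3. Choosing a Chain

The quantile chain of a planar measure may dominate very little of its mass. A suitable part of the measure does better. We write $|\omega|$ for total mass.

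**Lemma 3.3.** *Let $\omega$ be a nonzero finite measure on $\{1,\dots,N\}^2$. One can construct a measure $\nu\le\omega$ with $|\nu|\ge|\omega|/(2L)$ and the following property. Let $c(\tau)$ be the pair of $\tau$-quantiles of the marginals of $\nu/|\nu|$. If $T\subset(0,1)$ has Lebesgue measure at least $1/2$, then the points $c(\tau)$, $\tau\in T$, together dominate a set of $\omega$-mass at least $|\nu|/2$.*

*Proof.* We split $\omega$ recursively. A *piece* is a measure $\sigma$ whose first coordinate is confined to a dyadic interval $D$. The first piece is $\omega$, with $D=\{1,\dots,2^{L-1}\}$.

Suppose that $D$ has lower and upper halves $D^-$ and $D^+$. Write $\sigma=\sigma^-+\sigma^+$, splitting atoms if necessary, so that:

- every second coordinate in the support of $\sigma^-$ is at most every one in the support of $\sigma^+$;
- $|\sigma^-|$ equals the mass of $\sigma$ over $D^-$.

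Call $\sigma^-|_{D^+}$ the *donor* and $\sigma^+|_{D^-}$ the *receiver*. They have equal mass. The remaining parts $\sigma^-|_{D^-}$ and $\sigma^+|_{D^+}$ become pieces of the next generation, in that order.

If $D$ is a single point, split $\sigma$ by the second coordinate into two parts of equal mass. The lower is the donor and the upper is the receiver.

In both cases, every point in the bounding box of a donor's support dominates the whole support of its receiver. There are $L$ generations, and the donors have total mass $|\omega|/2$. Let $\nu=\sum_r\nu_r$ be the sum of the nonzero donors in a generation with the largest donor mass. Then $|\nu|\ge|\omega|/(2L)$.

By induction, every point of a piece is coordinatewise at most every point of a later piece of the same generation. Hence $(0,1)$ splits into consecutive intervals of lengths $|\nu_r|/|\nu|$, and on the $r$th interval $c(\tau)$ lies in the bounding box of $\nu_r$. If $T$ meets that interval, the $r$th receiver is dominated. The dominated receivers have total mass at least $|\nu|/2$, and their sum is at most $\omega$. □

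### 3.4. Halving the Range

Let $H(\pi)$ be the sum of the entropies of the $k^2$ vectors $\pi_{pq}$, so that $0\le H\le2k^2\ln N$. To a nonempty face $\Pi'$ of $\Pi$ and an affine function $\Lambda$ we assign the *weight*

$$\exp\max_{\Pi'}(H-\Lambda).$$

Let $\pi$ be the maximizer. Let $\ell$ be any function produced by Lemma 3.2, and let $U\in\mathbf R$ and $\gamma\ge0$. Adding $\gamma(\ell-U)$ to $\Lambda$ multiplies the weight by at most

$$\exp\big(-\gamma(\ell(\pi)-U)+k^2\gamma^2/8\big). \tag{3}$$

To see this, take $\pi'\in\Pi'$ and put $d_{pq}=\|\pi'_{pq}-\pi_{pq}\|_1$. By Pinsker's inequality, entropy is 1-strongly concave in this norm. Passing from $\pi$ to $\pi'$ thus lowers $H-\Lambda$ by at least $\frac12\sum d_{pq}^2$. It changes $\ell$ by at most $\frac12\sum d_{pq}$. Finally, $\gamma d/2-d^2/2\le\gamma^2/8$ for all $d$.

Fix

$$\eta=\frac1{10k^2},\qquad\beta=\frac{\eta}{6k^2},$$

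and let $s^*$ be any minimizer of $V$. It is used only in the analysis.

**Step 1: estimating the minimum.** Start with $\Pi'=\Pi$ and $\Lambda=0$. In each round, apply Lemma 3.2 at the maximizer $\pi$ and add $\beta(\ell-V^*)$ to $\Lambda$. The constant $V^*$ does not affect the maximizer, so it need not be known.

The weight starts at no more than $N^{2k^2}$. It stays at least 1, because $H([s^*])=0$ and $\Lambda([s^*])\le0$. By (3), a round with $v(\pi)\ge V^*+\eta$ multiplies it by at most $\exp(-\beta\eta/2)$. This cannot happen in all of the first

$$\big\lfloor4k^2\ln N/(\beta\eta)\big\rfloor+1=O(k^8\log N)$$

rounds. The least value $U$ of $V$ seen in these rounds therefore satisfies $V^*\le U\le V^*+\eta$.

**Step 2: covering the minimizers.** Start with $G=\emptyset$, and treat each ordered pair $(i,j)$, including $i=j$, as follows.

Put $Y=X_{ij}$. For $y\in Y$, let $\Pi_y$ be the face of $\Pi$ on which $\pi_{ij}$ is the point mass at $y$, and put $\Lambda_y=0$. Let $\omega(y)$ and $\pi^y$ denote the current weight and maximizer for $(\Pi_y,\Lambda_y)$. While $\omega(Y)\ge1$, repeat:

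1. Apply Lemma 3.3 to $\omega$ restricted to $Y$, and write $\nu(y)=\alpha_y\omega(y)$ with $0\le\alpha_y\le1$.
2. Apply Lemma 3.2 at $\pi=\sum_y\nu(y)\pi^y/|\nu|$.
3. If $v(\pi)\le U+\eta$, add to $G$ all points $z=c^\pi(\tau)$ with $V(z)\le U+4\eta$. Remove from $Y$ every pair dominated by one of the pairs $(z_i,z_j)$.
4. Otherwise, add $\alpha_y\beta(\ell-U)$ to $\Lambda_y$ for every $y\in Y$.

We claim that each round lowers $\omega(Y)$ by at least $\beta\eta|\nu|/4$.

In case 3, the mean of $e(c^\pi(\tau))$ is at most $2\eta$. By Markov's inequality, the selected $\tau$ have measure at least $1/2$. Since $\pi_{ij}=\nu/|\nu|$, Lemma 3.3 shows that the removed weight is at least $|\nu|/2$.

In case 4, put $\xi_y=\ell(\pi^y)-U$, and let $\mathbb E$ denote the mean under $\nu/|\nu|$. Lemma 3.2 gives

$$-2k^2\le\xi_y\le1,\qquad\mathbb E\xi=\ell(\pi)-U>\eta.$$

Averaging the inequality $(1-\xi)(\xi+2k^2)\ge0$ gives $\mathbb E\xi^2\le2k^2$. By (3), the bound $\alpha_y^2\le\alpha_y$ and convexity of the exponential, the new weight of $y$ is at most

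$$\omega(y)+\nu(y)\big(\exp(-\beta\xi_y+k^2\beta^2/8)-1\big).$$

Since $|\beta\xi_y|\le1$, we may use $\exp(-u)\le1-u+u^2$ to obtain

$$\mathbb E\exp(-\beta\xi+k^2\beta^2/8)\le\exp(-\beta\eta+3k^2\beta^2)=\exp(-\beta\eta/2)\le1-\beta\eta/4.$$

This proves the claim.

Each round thus multiplies $\omega(Y)$ by at most $1-\beta\eta/(8L)$. Initially $\omega(Y)\le N^{2k^2+2}$, so the loop ends after $O(k^8\log^2N)$ rounds. All $k^2$ pairs together require $O(k^{10}\log^2N)$ chains.

For $y=(s_i^*,s_j^*)$, we have $[s^*]\in\Pi_y$ and $\Lambda_y([s^*])\le0$ throughout, because $U\ge V^*$. Hence $\omega(y)\ge1$, and the loop cannot end before $y$ has been removed. So $G$ covers $s^*$.

All points of $G$ satisfy $e\le5\eta$. By Lemma 3.1, the lattice $X'$ generated by $G$ contains every minimizer, and $e\le5k^2\eta=1/2$ on it. This completes the proof of Theorem 2.3(b). □

**Remark 3.4.** The method never lists the $N^k$ parameter vectors. By Lemma 3.1, a lattice is determined by the sets $X_{pq}$, and $X'_{pq}$ is generated by the projection of $G$. The least element of $X$ above a given point is found by raising coordinates until all pair constraints hold. This also extends chains to maximal ones.

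The auxiliary work consists of these operations, Lemma 3.3, and linear programs and entropy maximizations with at most $k^2N^2$ variables. Their number is polynomial in $k$, $N$ and $\log(1/\varepsilon)$, and none involves the image. Like $(Q)$, they are assumed to be carried out exactly.

## 4. Segmentation Models

### 4.1. Fixed Contrast with Several Offsets

Let $I$ be a bounded image, and divide $\Omega$ into tiles $\Omega_1,\dots,\Omega_k$ with unknown background levels $s_i\in[0,1]$. Fix a contrast $\delta>0$, a weight $\lambda>0$ and convex functions $\rho_{ij}:\mathbf R\to\mathbf R$. Consider

$$E(\theta,s)=\lambda J(\theta)+\sum_i\int_{\Omega_i}(I-s_i-\delta\theta)^2\,dx+\sum_{i<j}\rho_{ij}(s_i-s_j).$$

For $k=1$, this is the Chan-Vese problem with fixed difference that is solved in [22].

On $\Omega_i$ we have $f(x,s)=(\delta^2+2\delta(s_i-I(x)))/\lambda$, so (H1) holds. Convex functions of differences are submodular, which gives (H2), and the weight is constant. Moreover, $V$ is $C$-Lipschitz for a constant $C$ that does not depend on $J$. By Remark 2.5, $O(k^{10}\log^3(1/\varepsilon))$ convex problems give a region and offsets whose energy is within $2C\varepsilon$ of the global minimum.

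### 4.2. Free Gray Levels

Let $\Phi(x,\cdot)$ be convex, and let $Z$ be a set of $N$ gray values with $\Phi(\cdot,z)$ integrable for $z\in Z$. For $2\le k\le N$, consider

$$\text{minimize}\quad J(u)+\int_\Omega\Phi(x,u(x))\,dx\quad\text{over }u:\Omega\to Z\text{ with at most }k\text{ values}. \tag{4}$$

Both the levels and the regions are unknown. For $k=2$, this is a two-phase model in which the boundary length is weighted by the contrast.

**Corollary 4.1.** *Problem (4) is solved exactly with at most $(k-1)L$ problems $(Q)$.*

*Proof.* On the lattice of pairs $a<b$ in $Z$, put

$$\lambda(a,b)=b-a,\qquad f(x,(a,b))=\frac{\Phi(x,b)-\Phi(x,a)}{b-a}.$$

Convexity of $\Phi$ gives (H1). If $g$ depends only on $a$, then $E(\theta,\cdot)$ is a function of $a$ plus a function of $b$, which gives (H2). Incomparable pairs correspond to nested intervals. Their meet and join both contain the inner interval, which gives (H3).

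If $u$ has values among $\mu_1<\dots<\mu_k$, its energy is

$$\int_\Omega\Phi(x,\mu_1)\,dx+\sum_{i<k}(\mu_{i+1}-\mu_i)\,P_{(\mu_i,\mu_{i+1})}\big(u^{(\mu_i)}\big).$$

The pairs $(\mu_i,\mu_{i+1})$ form a chain. As in Lemma 2.1, solutions of the separate binary problems can be made nested by intersection, and they then define a function $u$. Hence the minimum in (4) is $\min_bD_k(b)$, where

$$D_1(b)=\int_\Omega\Phi(x,b)\,dx,\qquad D_{i+1}(b)=\min_{a<b}\Big(D_i(a)+(b-a)\min_\theta P_{(a,b)}(\theta)\Big).$$

Here $a$ is at least the $i$th smallest element of $Z$, and the allowed pairs again form a lattice. Theorem 2.3(a), with $g=D_i(a)$, computes all of $D_{i+1}$ and its minimizers with $L$ problems. Backtracking gives the levels and the regions. □

For $J=0$, this is the classical recursion of scalar quantization [26]. For quadratic $\Phi$, the function $f$ depends only on $a+b$, so the one-parameter theorem already suffices. The corollary covers every convex loss, including the absolute and Huber losses.

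## 5. Lower Bounds

In this section $\Omega$ is finite. A *method* is deterministic and knows everything about the energy except $J$. It may choose $F$ and receive a solution of $(Q)$, together with the values of $J$ on all thresholds of that solution. It must succeed for every admissible $J$, whichever solutions are returned. The methods of Theorem 2.3 are of this kind.

**Theorem 5.1.** *Let $N\ge2$.*

*(i) Under (H1) and (H3) alone, a method may need $(N^k-1)/(kN)$ problems $(Q)$, even for $\Delta=1$ and $\varepsilon=1/2$.*

*(ii) There is a binary image $I$ with $16N$ pixels for which every method needs, for some admissible $J$, at least $N/2$ problems $(Q)$ to minimize the Chan-Vese energy*

$$J(\theta)+\sum_x(1-\theta)(I-\mu_0)^2+\theta(I-\mu_1)^2,\qquad0\le\mu_0<\mu_1\le1,$$

*with error less than $1/(200N)$.*

*Proof.* We hide a small perturbation in $J$, a standard device in oracle lower bounds (see for example [16]).

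*The regularizers.* Let $\Omega=\{1,\dots,k\}\times\{1,\dots,n\}$. For $z\in\{0,\dots,n\}^k$, put $A_z=\{(i,j):j\le z_i\}$ and $|z|=\sum z_i$. Let $z(A)$ be the least $z$ with $A\subset A_z$.

Take a submodular function $B\ge0$ on this grid that vanishes at its least and greatest points. Take a box $R$ in the grid and $\gamma>0$ such that:

- $B\ge\gamma$ on $R$;
- the submodular inequality has slack at least $2\gamma$ on each unit square with a vertex in $R$.

With $M=\max B$, define

$$J(A)=B(z(A))+M\big(|z(A)|-|A|\big),\qquad J_r(A)=J(A)-\gamma\mathbf 1\{z(A)=r\}\quad(r\in R).$$

Submodularity on a grid can be checked on unit squares, so $B-\gamma\mathbf 1_{\{r\}}$ is submodular. Both this function and $B$ become nondecreasing when $M|z|$ is added. Also,

$$z(A\cup A')=z(A)\vee z(A'),\qquad z(A\cap A')\le z(A)\wedge z(A').$$

Hence $J$ and $J_r$ are submodular. They are nonnegative and vanish at $\emptyset$ and $\Omega$. The extension of a submodular set function by the co-area formula is convex [21], so they are admissible.

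*Finding $r$.* Answer each query with a solution $w$ for $J$. By the optimality conditions, there is $\zeta\in\partial J(w)$ such that $w$ minimizes $\langle\zeta,\cdot\rangle+\sum_xF(x,\cdot)$. We have $\zeta(\Omega)=0$ and $\sigma(A):=J(A)-\zeta(A)\ge0$, with equality on the thresholds of $w$.

Call $r\in R$ *exposed* if $\sigma(A)<\gamma$ for some $A$ with $z(A)=r$. If $z(A)=r$ and $z(A')=r'$ are incomparable points of $R$, then

$$\sigma(A)+\sigma(A')\ge B(r)+B(r')-B(r\vee r')-B(r\wedge r')\ge2\gamma.$$

The last step holds because the middle expression is a nonempty sum of slacks of unit squares in $R$. So the points exposed by one query form a chain.

If $r$ is not exposed, then $\zeta(A)\le J_r(A)$ for all $A$, and $J_r=J$ on the thresholds of $w$. Thus $\zeta\in\partial J_r(w)$, and the same answer is valid for $J_r$. If $R$ has $N$ values in each coordinate, its chains have at most $k(N-1)+1$ points. Identifying $r$ therefore takes at least

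$$\frac{N^k-1}{k(N-1)+1} \tag{5}$$

queries in the worst case.

*Part (i).* Take $n=N+1$, $B(z)=|z|(kn-|z|)$, $R=\{1,\dots,N\}^k$ and $\gamma=1$. Let $X_0=-R$, $\lambda=1$ and

$$f((i,j),s)=M'(j-\tfrac12+s_i),\qquad M'>2\max_AJ(A).$$

For $J$ and for every $J_r$, the unique solution of $(P_s)$ is $A_{-s}$. Choose $g$ so that $V\equiv0$ for $J$. For $J_r$, we then have $V(-r)=-1$ and $V=0$ elsewhere. An error of at most $1/2$ identifies $r$, and (5) applies.

*Part (ii).* Take $k=2$ and $n=8N$, and let $I(1,j)=1$ and $I(2,j)=0$. If a region contains $p$ ones and $q$ zeros, its least data term over all real $\mu_0,\mu_1$ is $n/2-B(p,q)$, where

$$B(p,q)=\frac n2-\frac{pq}{p+q}-\frac{(n-p)(n-q)}{2n-p-q},\qquad\frac00:=0.$$

This function is nonnegative and vanishes at $(0,0)$ and $(n,n)$. It is submodular because the mixed derivative of $pq/(p+q)$ is $2pq/(p+q)^3$.

Let $R=\{5N+1,\dots,6N\}\times\{2N+1,\dots,3N\}$ and $\gamma=1/(200N)$. On unit squares touching $R$, that mixed derivative is at least $20N^2/(11N)^3>2\gamma$. On $R$, we have $B\ge(p-q)^2/(4(p+q))\ge N/9\ge\gamma$.

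For $J_r$, the region $A_r$ has energy $n/2-\gamma$, and its means satisfy $\mu_0<\mu_1$. Every other region $A_z$ has energy at least $n/2$. So does every remaining region $A$, since $J_r(A)\ge M$. An error below $\gamma$ thus identifies $r$, and (5) is at least $N/2$. □

Since $N^{k-1}$ grid lines always suffice, part (i) is sharp up to a factor of order $k$. The regularizers in the proof are specially constructed. The theorem does not exclude faster methods that exploit the Euclidean total variation.

## 6. Conclusion

The threshold theorem evaluates a parametric energy along any chain, and well chosen chains are far more informative than grid lines. Our two main results are:

1. Under (H1)–(H3), all $k$ parameters are optimized with a number of convex problems that is polynomial in $k$, $\log N$ and $\log(1/\varepsilon)$. For fixed $k$, a number polylogarithmic in $N$ gives the exact minimum on the grid.
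2. Without (H2), the $N^{k-1}$ problems of the one-parameter approach are necessary up to a factor of order $k$, for deterministic methods and general admissible regularizers.

We have not tried to minimize the exponent of $k$, and we have not tested the methods numerically.
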